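# A Short Derivation of the Mean of Stochastic Spherical-Radial Integration Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Genz and Monahan (1998) asserts that their stochastic spherical-radial rules of degree $2n+1$ are unbiased. It was proved for $n=1,2$ and rests on a conjecture for $n\ge3$. A short proof is given for every $n\ge1$ and every nonnegative radial weight with finite positive mass and a finite moment of order $3n-1$, the conditions needed to define the rules. One radial point is exchanged with the variable of integration, and the result follows because Lagrange basis polynomials sum to one. With the mean computed term by term, as in the original paper, the theorem holds for every integrable $f$. The ordinary expected value is also the integral whenever it is absolutely convergent. This is always so when $\|\mathbf x\|^{n-1}f$ is integrable too, but an example shows that integrability of $f$ alone is not enough when $n\ge2$.

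**Key Words:** Monte Carlo, stochastic integration rules, unbiased estimates, Lagrange interpolation.

**AMS Subject Classifications:** 65C05, 65D30, 65D32.

## 1 Introduction

Many statistical computations lead to an integral

$$I(f)=\int_{\mathbb R^m}w(\|\mathbf x\|)f(\mathbf x)\,d\mathbf x,$$

where $w\ge0$ is typically a Normal or Student-t weight. We take all functions to be real-valued and Borel measurable, and call $f$ *integrable* if $I(|f|)<\infty$. A stochastic rule, in the sense of Haber (1969), is a random integration rule that is exact for low degree polynomials and has mean $I(f)$ for general $f$.

Siegel and O'Brien (1985) found such rules of every odd degree for the constant weight on $[-1,1]$ (we rely on the accounts of their work in Genz and Monahan, 1998, and Chopin and Gerber, 2022, and have not seen their proof). Genz and Monahan carried the construction over to $I(f)$. Their rule of degree $2n+1$ combines a randomly rotated rule for the sphere with a radial rule that uses the origin and $n$ random radii. Their Theorem 2 states that this rule is exact for polynomials of degree $2n+1$ and unbiased for integrable $f$. They verified the radial part for $n=1$ and $n=2$ by expanding each term in moments of $w$, and left $n\ge3$ as a conjecture. We know of no later proof for general $n$ and $w$.

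The shortest related argument known to us is the proof by Gautier, Bardenet and Valko (2019) of the theorem of Ermakov and Zolotukhin (1960). There the density of the points is a squared determinant, and the mean is found from Cramer's rule and a continuous Cauchy-Binet formula. The Genz-Monahan density is a product of two different determinants, so that theorem does not apply as stated. We share with all of this work the device of canceling the denominator of a weight against a factor of the density. We then finish by renaming one variable, much as in a check of detailed balance. No determinant, moment or normalizing constant has to be evaluated. The whole calculation is equation (6) below, and it is the same for every $n$.

We work in radial-spherical coordinates. Extend $w$ evenly and put

$$T(h)=\int_{-\infty}^{\infty}|r|^{m-1}w(r)h(r)\,dr,\qquad T_k=T(|r|^k).$$

Throughout the paper $m\ge1$, $n\ge1$, and

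$$0<T_0<\infty,\qquad T_{3n-1}<\infty. \tag{1}$$

These conditions are needed for the rule to have finite weights and for its radii to have a probability density. They hold for every $n$ with the Normal weight, and for $\nu>3n-1$ with the Student-t weight on $\nu$ degrees of freedom.

The meaning of the mean needs some care. The rule is a sum of terms, one for each radius. We write $\tilde E$ for the mean found by integrating each term separately, with that term's own radius integrated last. This is how Genz and Monahan compute it when $n=2$. We write $E$ for the ordinary expected value. Sections 2–4 prove their theorem, using $\tilde E$, for every integrable $f$. Section 5 shows that $E$ gives the same value whenever it is absolutely convergent. Section 6 shows that it need not be, so the distinction cannot be avoided.

## 2 The Mean of a Radial Rule

Let $d\mu(r)=2r^{m-1}w(r)\,dr$ on $(0,\infty)$ and $C(r)=(h(r)+h(-r))/2$, so that $T(h)=\int C\,d\mu$. By (1), a polynomial of degree at most $3n-1$ in each of its variables is integrable with respect to a product of copies of $\mu$.

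For $\rho_0=0$ and distinct positive $\rho_1,\dots,\rho_n$, the radial rule is

$$R(h)=\sum_{i=0}^n w_iC(\rho_i),\qquad w_i=\int\prod_{\substack{0\le j\le n\\ j\ne i}}\frac{r^2-\rho_j^2}{\rho_i^2-\rho_j^2}\,d\mu(r). \tag{2}$$

If $h$ is a polynomial of degree at most $2n+1$, then $C$ has degree at most $n$ in $r^2$ and equals its Lagrange interpolant in $r^2$. Hence $R(h)=\int C\,d\mu$. In particular, $\sum_{i=0}^n w_i=T_0$.

The radii $\boldsymbol\rho=(\rho_1,\dots,\rho_n)$ are drawn from the Genz-Monahan distribution. Its density with respect to $\mu^n$ is

$$p(\boldsymbol\rho)=K\prod_{i=1}^n\rho_i^2\prod_{1\le j<i\le n}(\rho_i-\rho_j)(\rho_i^2-\rho_j^2), \tag{3}$$

where $K$ is a normalizing constant. This polynomial is symmetric, is nonnegative for positive radii, and has degree $3n-1$ in each variable. Since $\mu$ has no atoms, the radii are almost surely distinct, and the denominators below vanish only on null sets.

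We first consider the *ordinary* Lagrange basis for $\rho_1,\dots,\rho_n$,

$$L_i(s)=\prod_{\substack{1\le j\le n\\ j\ne i}}\frac{s-\rho_j}{\rho_i-\rho_j},\qquad i=1,\dots,n.$$

For fixed $s$ these $n$ random variables sum to one, and by symmetry they have the same distribution. They are integrable, as we check after (6). Therefore

$$E\{L_1(s)\}=1/n. \tag{4}$$

Now write $\mathbf y=(\rho_2,\dots,\rho_n)$ and

$$a(s)=\prod_{j=2}^n(s-\rho_j),\qquad b(s)=s^2\prod_{j=2}^n(s^2-\rho_j^2).$$

Collecting the factors of (2) and (3) that contain the first radius, we have

$$p(s,\mathbf y)=q(\mathbf y)\,a(s)\,b(s),\qquad w_1(s,\mathbf y)=\int\frac{b(r)}{b(s)}\,d\mu(r), \tag{5}$$

where $q$ is a polynomial in $\mathbf y$ alone. When the radii are $(r,\mathbf y)$, we also have $L_1(s)=a(s)/a(r)$. We cancel $b(s)$, and then regard the integration variable $r$ as the first radius. For every $s>0$,

$$
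\begin{aligned}
\int w_1(s,\mathbf y)\,p(s,\mathbf y)\,d\mu^{n-1}(\mathbf y)
&=\iint q(\mathbf y)\,a(s)\,b(r)\,d\mu(r)\,d\mu^{n-1}(\mathbf y)\\
&=\iint\frac{a(s)}{a(r)}\,p(r,\mathbf y)\,d\mu(r)\,d\mu^{n-1}(\mathbf y)\\
&=E\{L_1(s)\}=\frac1n .
\end{aligned}
\tag{6}
$$

The integrand $q(\mathbf y)a(s)b(r)$ has degree $2n\le3n-1$ in $r$, degree $3n-1$ in each $\rho_j$, and degree $n-1$ in $s$. So the integrals in (4) and (6) converge absolutely. The same count shows that $w_1p$ is a polynomial of degree at most $3n-1$ in each radius. This is then true of every $w_ip$, by symmetry and $\sum w_i=T_0$.

Suppose that $T(|h|)<\infty$. Multiplying (6) by $C(s)$ and integrating over $s$ gives, by symmetry,

$$\tilde E\{w_iC(\rho_i)\}=T(h)/n,\qquad i=1,\dots,n.$$

The case $h=1$ gives $E\{w_0\}=T_0-n(T_0/n)=0$, so the term at the origin contributes nothing. Adding the terms proves the following result.

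**Proposition 1** *Assume (1), and let $\boldsymbol\rho$ have density (3). If $T(|h|)<\infty$, then $\tilde E\{R(h)\}=T(h)$. If $h$ is also a polynomial of degree at most $2n+1$, then $R(h)=T(h)$.*

## 3 Randomly Rotated Spherical Rules

The passage to $m$ dimensions follows Genz and Monahan, and we include it for completeness. Let $U_m$ be the unit sphere in $\mathbb R^m$, with surface content $|U_m|$. Let $S$ be a rule of degree $2n+1$ for $U_m$, with points $\mathbf z_j\in U_m$ and weights $\tilde w_j$, $j=1,\dots,N$. Then $\sum\tilde w_j=|U_m|$. For an orthogonal matrix $Q$ and real $r$, define

$$h_Q(r)=\frac12\sum_{j=1}^N\tilde w_jf(rQ\mathbf z_j),\qquad h(r)=\frac12\int_{U_m}f(r\mathbf z)\,d\mathbf z,\qquad g(r)=\frac12\int_{U_m}|f(r\mathbf z)|\,d\mathbf z.$$

The functions $h$ and $g$ are even. If $f$ is integrable, polar coordinates give

$$T(|h|)\le T(g)=I(|f|)<\infty,\qquad T(h)=I(f). \tag{7}$$

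Thus $g$ is finite $\mu$-almost everywhere, and it is also finite at $0$. We redefine $h$ and $g$ to be zero on the exceptional set.

If $Q$ is uniformly distributed on the orthogonal group, each $Q\mathbf z_j$ is uniform on $U_m$. Outside the exceptional set we therefore have

$$E\{h_Q(r)\}=h(r),\qquad E\{|h_Q(r)|\}\le\Lambda g(r),\qquad\text{where }\Lambda=\sum_j|\tilde w_j|/|U_m|. \tag{8}$$

If $f$ is a polynomial of degree at most $2n+1$, then $S$ is exact for $\mathbf z\mapsto f(rQ\mathbf z)$. In that case $h_Q=h$ for every $Q$, and $h$ is a polynomial of degree at most $2n+1$.

## 4 The Mean of a Spherical-Radial Rule

The product rule is

$$SR_{Q,\boldsymbol\rho}(f)=\frac12\sum_{j=1}^N\tilde w_j\sum_{i=0}^nw_i\,\frac{f(-\rho_iQ\mathbf z_j)+f(\rho_iQ\mathbf z_j)}2=R(h_Q).$$

(The term $i=0$ is missing from the general formula of Genz and Monahan, but is present in their radial rule and in their degree three and five product rules.)

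Let $f$ be integrable. If $f$ is a polynomial of degree at most $2n+1$, then $R(h_Q)=R(h)=T(h)=I(f)$, by Section 3 and Proposition 1. For general $f$, with $Q$ independent of $\boldsymbol\rho$, (8) shows that integration over $Q$ turns the $i$th term of $R(h_Q)$ into the $i$th term of $R(h)$. Proposition 1 and (7) then give

$$\tilde E\{R(h_Q)\}=\tilde E\{R(h)\}=T(h)=I(f).$$

This completes the proof of the main theorem.

**Theorem 1** *Let $n\ge1$ and assume (1). Let $S$ have degree $2n+1$, let $\boldsymbol\rho$ have density (3), and let $Q$ be a uniform random orthogonal matrix independent of $\boldsymbol\rho$. Then, for every integrable $f$,*

$$\tilde E\{SR_{Q,\boldsymbol\rho}(f)\}=I(f).$$

*If $f$ is also a polynomial of degree at most $2n+1$, then $SR_{Q,\boldsymbol\rho}(f)=I(f)$ for every $Q$ and all distinct positive radii.*

## 5 Existence of the Expected Value

We now determine when $\tilde E$ can be replaced by $E$. For an even function $u$ with $T(|u|)<\infty$, we claim that three conditions are equivalent:

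- (a) $T(|r|^{n-1}|u|)<\infty$;
- (b) $E\{|w_iu(\rho_i)|\}<\infty$ for $i=0,\dots,n$;
- (c) $E\{|R(u)|\}<\infty$.

By (5), $w_1p=q(\mathbf y)T(b)a(s)$. This has degree $n-1$ in $s$ and degree at most $3n-1$ in the other radii. So (a) gives (b) for $i=1$, and by symmetry for all $i\ge1$. The case $i=0$ holds because $w_0p$ is integrable. Clearly (b) implies (c).

Suppose that (c) holds. By Fubini's theorem, $R(u)p$ is $\mu$-integrable in $s=\rho_1$ for almost every $\mathbf y$. Its terms with $i\ne1$ are polynomials in $s$ of degree at most $3n-1$, so they are integrable. Hence so is the remaining term $q(\mathbf y)T(b)a(s)u(s)$. The polynomial $q(\mathbf y)T(b)$ is not identically zero, since the coefficient of $\rho_2^2\cdots\rho_n^2$ in $T(b)$ is $\pm T_2\ne0$. It is therefore nonzero for almost every $\mathbf y$. Since $a$ is monic of degree $n-1$, (a) follows.

We apply this equivalence to $g$ and $h$, for an integrable $f$.

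First, $T(|r|^{n-1}g)=I(\|\mathbf x\|^{n-1}|f|)$. If this is finite, then (8) and condition (b) for $g$ give

$$E\{|SR_{Q,\boldsymbol\rho}(f)|\}\le\Lambda\sum_{i=0}^nE\{|w_i|\,g(\rho_i)\}<\infty.$$

Next, suppose only that $E\{|SR_{Q,\boldsymbol\rho}(f)|\}<\infty$. The conditional mean of the rule given $\boldsymbol\rho$ is $R(h)$, so $h$ satisfies (c), and hence (b). Fubini's theorem now applies to each term, and

$$E\{SR_{Q,\boldsymbol\rho}(f)\}=E\{R(h)\}=\tilde E\{R(h)\}=I(f).$$

Finally, if $f$ depends only on $\|\mathbf x\|$, then $SR_{Q,\boldsymbol\rho}(f)=R(h)$ and $|h|=g$. In this case (c) forces $\|\mathbf x\|^{n-1}f$ to be integrable. We collect these conclusions in a second theorem.

**Theorem 2** *Under the hypotheses of Theorem 1, let $f$ be integrable. If $E\{|SR_{Q,\boldsymbol\rho}(f)|\}<\infty$, then*

$$E\{SR_{Q,\boldsymbol\rho}(f)\}=I(f).$$

*Integrability of $\|\mathbf x\|^{n-1}f$ is sufficient for $E\{|SR_{Q,\boldsymbol\rho}(f)|\}<\infty$, and it is necessary when $f$ depends only on $\|\mathbf x\|$.*

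The sufficient condition holds for every integrable $f$ if $n=1$ or if $w$ has bounded support.

## 6 Examples

Our first example is the degree five rule. With $n=2$ and $\rho_2=\delta$, we have $q=K\delta^2$, $a(s)=s-\delta$ and $T(b)=T_4-\delta^2T_2$. Equation (6) becomes

$$K\int\delta^2(s-\delta)(T_4-\delta^2T_2)\,d\mu(\delta)=K(T_5T_2-T_4T_3)=\frac12.$$

The moment cancellation and the normalizing constant that Genz and Monahan compute separately are thus both consequences of $L_1+L_2=1$.

For the second example, let $w$ be the Normal weight and take

$$f(\mathbf x)=(1+\|\mathbf x\|^2)^{-(m+1)/2}/w(\|\mathbf x\|).$$

This integrand arises when a Normal model is used for a multivariate Cauchy density. It is integrable, but

$$I(\|\mathbf x\|^{n-1}f)=|U_m|\int_0^\infty\frac{r^{m+n-2}}{(1+r^2)^{(m+1)/2}}\,dr=\infty\qquad\text{for }n\ge2.$$

By Theorem 2, $E\{|SR_{Q,\boldsymbol\rho}(f)|\}=\infty$. So the assertion of unbiasedness for every integrable $f$ is false if it is read as a statement about absolutely convergent expected values, even for the degree five rule. Theorems 1 and 2 prove it in the term by term sense, and in the ordinary sense in every case where the rule has a finite expected value.

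## 7 Concluding Remarks

We have obtained the mean of the Genz-Monahan rules for all $n\ge1$, under (1), from the single identity (6). That identity uses the $L_i$ only through their symmetry and their sum, which suggests a way to remove the difficulty in the second example.

Put $\phi(s)=s/(1+s)$, and replace each factor $\rho_i-\rho_j$ in (3) by $\phi(\rho_i)-\phi(\rho_j)$, keeping the factors $\rho_i^2-\rho_j^2$. Make the same replacement in $a$ and in the $L_i$. The $L_i$ still sum to one, so (6) is unchanged. Now $|q(\mathbf y)a(s)b(r)|$ is bounded, uniformly in $s$, by a constant multiple of $(1+r^{2n})\prod_{j\ge2}(1+\rho_j^{2n})$. With this modified density we need only $0<T_0<\infty$ and $T_{2n}<\infty$, and the rule has an absolutely convergent expected value equal to $I(f)$ for every integrable $f$. We have not considered the variance of these rules, or methods for generating their radii.
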